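\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}

\begin{document}

\begin{flushleft}
{\Large\bfseries Exact Constants in the Uniform Strong Convergence of Kernel-Type Estimators for $m$-NA Sequences}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bfseries Abstract}

For independent data, smoothing the empirical distribution function $F_n$ brings no first-order gain. We show that it does under negative association (NA), and we find the gain exactly. Over identically distributed $m$-NA sequences, the largest value of $\limsup_n\sqrt{n/\log n}\,\sup_x|F_n(x)-F(x)|$ is $\sqrt m/2$. The Chung--Smirnov law and the Dvoretzky--Kiefer--Wolfowitz inequality thus fail for NA samples. If the density has $s$ bounded derivatives, a kernel estimator divides this constant by $\sqrt{s+1}$, and no estimator does better. As applications, we find the optimal constants for the density and the hazard rate, in terms of the Landau--Kolmogorov constants. For $|f''|\le L$, the optimal uniform error for the density is $(3mL\log n/(32n))^{1/3}$. The lower bounds rest on a construction of NA samples in which nearly all the variance that NA permits is spent independently at many nearby points.

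\section{Introduction}

Whether to smooth is the first choice to be made in estimating a distribution function (d.f.). Let $\{X_n,n\ge1\}$ be identically distributed with d.f.\ $F$ and, when it exists, density $f$. The empirical d.f., the kernel distribution estimator (see Yamato 1973) and the kernel density estimator are
\begin{gather*}
F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x),\qquad
\widehat F_n(x)=\int F_n(x-h_nu)k(u)\,du,\\
\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^n k\Big(\frac{x-X_i}{h_n}\Big),
\end{gather*}
where $k$ is a kernel and $h_n$ a bandwidth. Write $\|\cdot\|$ for the supremum norm on $\R$, and put
\[
\tau_n=\sqrt{\frac{\log n}{n}}.
\]

For independent samples the choice matters little. Dvoretzky et al.\ (1956) proved that $\sqrt n\|F_n-F\|$ has sub-Gaussian tails and that $F_n$ is asymptotically minimax. Millar (1979) showed that $F_n$ stays minimax over many restricted classes. The almost sure rate of $F_n$ is $\sqrt{\log\log n/n}$ (Chung 1949), and Winter (1979) obtained the same bound for $\widehat F_n$. The advantage of smoothing appears only at second order (Reiss 1981).

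Under negative dependence, the published bounds are larger. Yang (2003) and Cui et al.\ (2012) gave the rate $O(\tau_n\log\log n)$ for $F_n$, for NA and for linearly negative quadrant dependent samples respectively. Wu et al.\ (2025) treated $\widehat F_n$ for asymptotically almost negatively associated samples. The work closest to ours is Ba et al.\ (2026). For $m$-linearly extended negative quadrant dependent ($m$-LENQD) sequences and densities with two bounded derivatives, they state that
\begin{equation}\label{eq:Ba}
\|\widehat F_n-F\|=O(\tau_n+h_n^2),\qquad \|\hat f_n-f\|=O(\tau_n/h_n+h_n^2)\quad\text{a.s.},
\end{equation}
and they deduce rates for the hazard rate and the mode. They derive both bounds from $\|F_n-F\|=O(\tau_n)$. Their theory therefore cannot distinguish $\widehat F_n$ from $F_n$, and they compare the two by simulation. This suggests the following question.
\begin{quote}
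Is the logarithm in $\tau_n$ really present under negative dependence? If it is, exactly how much of it can be removed by smoothing, or by any other method?
\end{quote}

We answer the question for $m$-NA sequences, one of the main subclasses named by Ba et al.\ (2026). The next two notions may be found in Joag-Dev and Proschan (1983) and Hu et al.\ (2009).

\begin{definition}
A family $\{X_i\}$ is negatively associated (NA) if
\[
\operatorname{Cov}\big(\phi(X_i,i\in A),\,\chi(X_i,i\in B)\big)\le0
\]
for all disjoint finite sets $A,B$ and all bounded, coordinatewise nondecreasing Borel functions $\phi,\chi$.
\end{definition}

\begin{definition}
Let $m\ge1$ be an integer. A finite or infinite sequence is $m$-NA if every subfamily whose indices differ pairwise by at least $m$ is NA.
\end{definition}

In this paper, we first find the exact worst-case fluctuations of $F_n$, $\widehat F_n$ and $\hat f_n$. We then find the best constant that any estimator of $F$ can achieve, and apply the result to the density and the hazard rate. Section 4 describes the least favourable samples. We know of no earlier exact constant for these problems under NA.

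\section{Assumptions and main results}

Throughout, $m$ is fixed, limits are taken as $n\to\infty$, and $\|\cdot\|_1$ is the $L^1$ norm. A sequence has \emph{marginal} $F$ if each of its terms has d.f.\ $F$. As in Ba et al.\ (2026), stationarity is not assumed. We use the following assumptions.

\begin{enumerate}[label=(H\arabic*)]
\item The kernel $k$ is integrable and $\int k=1$. In statements about $\hat f_n$, it is also absolutely continuous with $\|k'\|_1<\infty$.
\item $h_n=n^{-\alpha+o(1)}$ for some $0<\alpha<1/2$.
\item $F$ belongs to the class $\cF_s(L)$ of d.f.s whose density is $s$ times differentiable with $\|f^{(s)}\|\le L$. Here $s\ge1$ is an integer and $L>0$.
\end{enumerate}
The kernel may take negative values. The setting of \eqref{eq:Ba} corresponds to $s=2$.

\begin{theorem}\label{th:1}
Let $F$ be continuous and let (H1) and (H2) hold. Let $(Z_n,c)$ be any one of the pairs
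\[
\Big(\frac{\|F_n-F\|}{\tau_n},\frac{\sqrt m}2\Big),\quad
\Big(\frac{\|\widehat F_n-E\widehat F_n\|}{\tau_n},\|k\|_1\sqrt{\frac{m\alpha}2}\Big),\quad
\Big(\frac{\|\hat f_n-E\hat f_n\|}{\tau_n/h_n},\|k'\|_1\sqrt{\frac{m\alpha}2}\Big).
\]
\begin{enumerate}[label=(\roman*)]
\item Every $m$-NA sequence with marginal $F$ satisfies $\limsup Z_n\le c$ a.s.
\item Suppose that $F$ has a density bounded away from zero near its median. Then some $m$-NA sequence with marginal $F$ satisfies $\limsup Z_n=c$ a.s. There are also $m$-NA vectors with marginal $F$, one for each $n$, such that $P(Z_n\ge c')\to1$ for every $c'<c$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $m=1$ and $F$ uniform. By (ii), no inequality $P(\sqrt n\|F_n-F\|>t)\le g(t)$ with $g(t)\to0$ holds for all NA samples, and the law of the iterated logarithm for $\|F_n-F\|$ fails. For NA samples, Theorem \ref{th:1} replaces the bound of Yang (2003) by the exact rate and constant. It also shows that both stochastic terms in \eqref{eq:Ba} have the right order.
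\end{remark}

We now allow arbitrary estimators. Let $g_F$ be the function to be estimated, and let $\operatorname{err}(\hat g_n)$ be the supremum of $|\hat g_n-g_F|$, taken over $\R$ unless another set is named.

\begin{definition}
The number $c$ is the \emph{optimal constant} over a class $\cF$ at the rate $\rho_n$, and the estimators $g_n^*$ \emph{attain} it, if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $m$-NA sequence with marginal in $\cF$, $\limsup\operatorname{err}(g_n^*)/\rho_n\le c$ a.s.
\item For every sequence of estimators $\hat g_n$ and every $c'<c$, there is an $m$-NA sequence with marginal in $\cF$ for which $\limsup\operatorname{err}(\hat g_n)/\rho_n\ge c'$ a.s.
\end{enumerate}
\end{definition}

In (b), neither the marginal nor the law of the sequence may change with $n$.

A large bandwidth calls for a kernel of high order, but Theorem \ref{th:1} charges the factor $\|k\|_1$ for it. We therefore use kernels of high order with a vanishing negative part. Fix a smooth probability density $k_0$ and smooth functions $e_1,\dots,e_s$, all supported in $[-1,1]$, such that $\int u^ie_j(u)\,du=I(i=j)$ for $0\le i\le s$. For $n\ge3$, put
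\begin{align}
k_n(u)&=(\log n)\,k_0(u\log n)-\sum_{j=1}^s\frac{\int t^jk_0(t)\,dt}{(\log n)^j}\,e_j(u),\label{eq:kn}\\
\widetilde F_n(x)&=\int F_n\big(x-n^{-1/(2s+2)}u\big)k_n(u)\,du.\notag
\end{align}

\begin{theorem}\label{th:2}
Consider estimation of $F$ at the rate $\tau_n$.
\begin{enumerate}[label=(\roman*)]
\item Over all continuous d.f.s, the optimal constant is $\sqrt m/2$, and $F_n$ attains it.
\item Over $\cF_s(L)$, the optimal constant is $\dfrac12\sqrt{\dfrac m{s+1}}$, and $\widetilde F_n$ attains it.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $s=2$. If $k$ is a probability density with mean zero and finite variance, and $h_n=n^{-1/4}$, the bias of $\widehat F_n$ is $o(\tau_n)$. The worst-case errors of $F_n$, of this $\widehat F_n$, and of $\widetilde F_n$ are then, respectively,
\[
\sqrt{\frac{m\log n}{4n}},\qquad \sqrt{\frac{m\log n}{8n}},\qquad \sqrt{\frac{m\log n}{12n}}.
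\]
In the worst case, ordinary smoothing is thus worth twice the sample size, and optimal smoothing three times.
\end{remark}

\begin{remark}
An $m$-NA sequence is $m$-LENQD with dominating constant $M=1$, so all our lower bounds apply to the class of Ba et al.\ (2026). Upper bounds, including \eqref{eq:Ba}, need some restriction of that class. Indeed, the equal mixture of two different i.i.d.\ laws satisfies $P(E\cap E')\le2P(E)P(E')$ for events depending on disjoint sets of coordinates. It is therefore LENQD with $M=2$, yet $F_n$ does not converge to $F$. Our proofs use no result about LENQD sequences.
\end{remark}

\section{Kernel-type estimators for the density and hazard rate}

\subsection{Kernel estimator for the density}

Let $g$ be a bounded function on $\R$ whose $s$th derivative is Lipschitz, with Lipschitz constant $\|g^{(s+1)}\|$. Kolmogorov (1939) proved that the intermediate derivatives are bounded and that the best constant in
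\begin{equation}\label{eq:LK}
\|g'\|\le C_s\|g\|^{s/(s+1)}\|g^{(s+1)}\|^{1/(s+1)}
\end{equation}
is $C_s=K_s/K_{s+1}^{s/(s+1)}$, where $K_j=\frac4\pi\sum_{i\ge0}\{(-1)^i/(2i+1)\}^{j+1}$. In particular, $C_1=\sqrt2$ and $C_2=(9/8)^{1/3}$.

The dual form of \eqref{eq:LK} is an optimal differentiation formula, in the sense of Stechkin (1967). By Lemma \ref{lem:LK}, there is a signed measure $\nu$ such that, for all such $g$, all $x$ and all $b>0$,
\begin{equation}\label{eq:nu}
|\nu|(\R)\le\frac{sC_s}{s+1},\qquad
\Big|g'(x)-\frac1b\int g(x+bu)\,\nu(du)\Big|\le\frac{C_s}{s+1}\,b^s\|g^{(s+1)}\|.
\end{equation}
For $0<p<1$, define
\[
\tilde f_{n,p}(x)=\frac1{b_n}\int\widetilde F_n(x+b_nu)\,\nu(du),\qquad
b_n=\Big(\frac{\tau_n}L\sqrt{\frac{mp(1-p)}{s+1}}\Big)^{1/(s+1)},
\]
and
\[
\Gamma(p)=C_sL^{1/(s+1)}\Big(\frac{mp(1-p)}{s+1}\Big)^{s/(2s+2)}.
\]

\begin{theorem}\label{th:3}
For estimation of $f$ over $\cF_s(L)$ at the rate $(\log n/n)^{s/(2s+2)}$, the optimal constant is $\Gamma(1/2)$, and $\tilde f_{n,1/2}$ attains it.
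\end{theorem}

\begin{remark}
For $s=2$, the optimal error is $(3mL\log n/(32n))^{1/3}$. Taylor's formula shows that \eqref{eq:nu} then holds for the central difference with step $3^{1/3}$. An optimal estimator is therefore
\[
\frac{\widetilde F_n(x+b)-\widetilde F_n(x-b)}{2b},\qquad b=\Big(\frac{3m\log n}{4L^2n}\Big)^{1/6}.
\]
This is the histogram-type estimator that Ba et al.\ (2026) use as a benchmark, with $\widetilde F_n$ in place of $F_n$.
\end{remark}

\begin{remark}
For independent data, exact sup-norm constants were found by Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). From them we take the link with optimal recovery and the use of many disjoint bumps with random signs. In their setting the rate is $(\log n/n)^{s/(2s+1)}$, and the extremal problem constrains the $L^2$ norm of a perturbation of $f$. Here it constrains the supremum of a perturbation of $F$.
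\end{remark}

\subsection{Kernel estimator for the hazard rate}

The hazard rate is $r=f/(1-F)$. We estimate it on a fixed interval $[z_1,z_2]$, $z_1<z_2$, by $\tilde r_{n,p}=\tilde f_{n,p}/(1-\widetilde F_n)$, set to zero where the denominator vanishes.

\begin{theorem}\label{th:4}
Let $0<p<1$. For estimation of $r$ on $[z_1,z_2]$ over $\{F\in\cF_s(L):F(z_2)\le p\}$ at the rate $(\log n/n)^{s/(2s+2)}$, the optimal constant is $\Gamma(p)/(1-p)$, and $\tilde r_{n,p}$ attains it.
\end{theorem}

\section{The least favourable samples}

NA forces $\operatorname{Var}F_n(x)\le F(x)(1-F(x))/n$, but it does not force nearby values of $F_n$ to be strongly correlated. We remove almost all this variance near a point $x_0$ by stratification. We then put it back as independent noise on many short intervals. The difficulty is that a mixture of NA laws need not be NA (see Root and Kon 2023), and exact constants allow no loss in the size of the noise.

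Fix $x_0\in\R$ and $0<p<1$, and fix $a>0$ and $q$ such that
\begin{equation}\label{eq:aq}
a^2<\frac p{1-p},\qquad 1-p<q<\frac1{1+a^2}.
\end{equation}
Put $R=\lceil qn\rceil$ and $\gamma=(1-p)n/R$. For a d.f.\ $G$ with $G(x_0)=p$, let $G^-$ and $G^+$ be its conditional laws on $(-\infty,x_0]$ and $(x_0,\infty)$. Define a law $Q_n(G)$ on $\R^n$ in two steps.
\begin{enumerate}[label=(\arabic*)]
\item Choose a uniformly random $R$-element subset $S$ of $\{1,\dots,n\}$.
\item Given $S$, draw the $X_i$ independently, from $\gamma G^++(1-\gamma)G^-$ if $i\in S$ and from $G^-$ otherwise.
\end{enumerate}
This law is exchangeable and has marginal $G$.

Fix also a smooth, odd, $8$-periodic function $\lambda$ with $|\lambda|\le2$, $|\lambda'|\le1$ and $\lambda(w)=w$ on $[-1,1]$. For $T\ge1$ and a standard normal vector $W\in\R^d$, put
\begin{equation}\label{eq:Y}
Y_i=T\lambda(W_i/T),\qquad 1\le i\le d.
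\end{equation}
Then $EY=0$, and $Y=W$ whenever $\max_i|W_i|\le T$.

\begin{theorem}\label{th:5}
There is $c_0=c_0(p,a,q)>0$ with the following property. Let $dT^2\le c_0n$ and $G(x_0)=p$, and let $\psi_1,\dots,\psi_d$ vanish on $(-\infty,x_0]$. Suppose that, for every $y\in[-2T,2T]^d$, the function $G_y=G+\sum_iy_i\psi_i$ is a d.f.\ and
\begin{equation}\label{eq:size}
\Big(\sum_{i=1}^d\psi_i(x)^2\Big)^{1/2}\le\frac a{\sqrt n}\,(1-G_y(x)),\qquad x\in\R.
\end{equation}
Then the mixture $EQ_n(G_Y)$ is an exchangeable NA law with marginal $G$.
\end{theorem}

\begin{remark}
Just to the right of $x_0$, condition \eqref{eq:size} allows a noise variance arbitrarily close to $p(1-p)/n$, which is all that NA permits. The proof uses Gaussian covariance interpolation, as in Joag-Dev et al.\ (1983). It alternates that interpolation with the deletion of single indices, so that each deletion pays for a short interval of Brownian time.
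\end{remark}

\section{Conclusion}

For $m$-NA sequences, the logarithm in the uniform strong rate of $F_n$ cannot be removed. A density with $s$ bounded derivatives allows it to be divided by exactly $s+1$. Optimal differentiation of the resulting estimator then gives the exact constants for the density and the hazard rate.

Our least favourable sequences are identically distributed but not stationary, and we do not know whether stationarity changes the constants. The mode, whose estimation is a local problem, is not treated here.

\section*{References}
\begin{description}\itemsep=-\parsep
\item[] Ba, P., Z. Feng, J. Shi, and Y. Lyu. 2026. Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.
\item[] Chung, K. L. 1949. An estimate concerning the Kolmogoroff limit distribution. \textit{Transactions of the American Mathematical Society} 67:36--50.
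\item[] Cui, Y. J., S. C. Yang, and D. Liang. 2012. Consistency of nearest neighbor estimation of density function for linearly negative quadrant dependent samples. \textit{Journal of Guangxi Normal University (Natural Science Edition)} 30 (2):59--65.
\item[] Donoho, D. L. 1994. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. \textit{Probability Theory and Related Fields} 99:145--70.
\item[] Dvoretzky, A., J. Kiefer, and J. Wolfowitz. 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \textit{The Annals of Mathematical Statistics} 27:642--69.
\item[] Hu, T. C., C. Y. Chiang, and R. L. Taylor. 2009. On complete convergence for arrays of rowwise $m$-negatively associated random variables. \textit{Nonlinear Analysis} 71:e1075--81.
\item[] Joag-Dev, K., M. D. Perlman, and L. D. Pitt. 1983. Association of normal random variables and Slepian's inequality. \textit{The Annals of Probability} 11:451--5.
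\item[] Joag-Dev, K., and F. Proschan. 1983. Negative association of random variables with applications. \textit{The Annals of Statistics} 11:286--95.
\item[] Kolmogorov, A. N. 1939. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. English translation in \textit{American Mathematical Society Translations}, no.\ 4, 1949.
\item[] Korostelev, A. P. 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \textit{Theory of Probability and Its Applications} 38:737--43.
\item[] Korostelev, A., and M. Nussbaum. 1999. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \textit{Bernoulli} 5:1099--118.
\item[] Millar, P. W. 1979. Asymptotic minimax theorems for the sample distribution function. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 48:233--52.
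\item[] Reiss, R. D. 1981. Nonparametric estimation of smooth distribution functions. \textit{Scandinavian Journal of Statistics} 8:116--9.
\item[] Root, J., and M. Kon. 2023. The topology of negatively associated distributions. arXiv:2304.09737.
\item[] Shao, Q. M. 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. \textit{Journal of Theoretical Probability} 13:343--56.
\item[] Stechkin, S. B. 1967. Best approximation of linear operators. \textit{Mathematical Notes} 1:91--9.
\item[] Winter, B. B. 1979. Convergence rate of perturbed empirical distribution functions. \textit{Journal of Applied Probability} 16:163--73.
\item[] Wu, S. P., Y. Wu, W. Z. Yang, and X. J. Wang. 2025. The uniformly strong consistency of kernel-type distribution estimator under asymptotically almost negatively associated samples. \textit{Statistical Theory and Related Fields} 9:124--40.
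\item[] Yamato, H. 1973. Uniform convergence of an estimator of a distribution function. \textit{Bulletin of Mathematical Statistics} 15:69--78.
\item[] Yang, S. C. 2003. Consistency of nearest neighbor estimator of density function for negative associated samples. \textit{Acta Mathematicae Applicatae Sinica} 26:385--94.
\end{description}

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}

We give five lemmas and then prove the theorems. The proof of Theorem \ref{th:5} comes last and depends on nothing else in this appendix.

We use two facts from Joag-Dev and Proschan (1983). NA is preserved when nondecreasing functions are applied to all coordinates, or nonincreasing functions to all coordinates. A union of independent NA families is NA. Write $\sigma_F=\sqrt{F(1-F)}$.

\begin{lemma}[Shao 2000, Theorem 1]\label{lem:shao}
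Let $\xi_1,\dots,\xi_N$ be bounded and NA, and let $\xi_1^*,\dots,\xi_N^*$ be independent with the same marginals. For every nondecreasing convex $g$,
\[
Eg\Big(\max_{1\le n\le N}\sum_{i\le n}\xi_i\Big)\le Eg\Big(\max_{1\le n\le N}\sum_{i\le n}\xi_i^*\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:LK}
There is a signed measure $\nu$ satisfying \eqref{eq:nu}. There are also $\psi\in C_c^\infty(\R)$ with $\|\psi\|\le1$, $\|\psi^{(s+1)}\|\le1$ and $\psi'(0)$ arbitrarily close to $C_s$.
\end{lemma}

\begin{proof}
Let $g$ be as in \eqref{eq:LK}. Mollify it at scale $1/N$ and multiply by a smooth cutoff at scale $N$. Since the intermediate derivatives are bounded, this gives $g_N\in C_c^\infty$ with
\[
\|g_N\|\le\|g\|,\qquad \|g_N^{(s+1)}\|\le\|g^{(s+1)}\|+O(1/N),
\]
and with $g_N\to g$ and $g_N'\to g'$ pointwise. To obtain $\psi$, take a nearly extremal $g$, rescaled so that $\|g\|=\|g^{(s+1)}\|=1$. Translate it, changing its sign if necessary, so that $g'(0)$ is close to $C_s$. Then normalize $g_N$.

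For $g\in C_c^\infty$, inequality \eqref{eq:LK} and the inequality of the means give
\[
|g'(0)|\le\frac{C_s}{s+1}\big(s\|g\|+\|g^{(s+1)}\|\big).
\]
Apply the Hahn--Banach and Riesz theorems to the subspace of pairs $(g,g^{(s+1)})$ in $C_0(\R)^2$. They give
\[
g'(0)=\int g\,d\nu+\int g^{(s+1)}\,d\nu_1,\qquad |\nu|(\R)\le\frac{sC_s}{s+1},\quad|\nu_1|(\R)\le\frac{C_s}{s+1}.
\]
This proves \eqref{eq:nu} for $g\in C_c^\infty$, $x=0$ and $b=1$. The approximation above and an affine change of variable give the general case.
\end{proof}

\begin{lemma}\label{lem:up}
Let $\{X_n\}$ be $m$-NA with continuous marginal $F$, let $\kappa$ be integrable, and let (H2) hold. Almost surely, uniformly in $x\in\R$,
\begin{align}
|F_n(x)-F(x)|&\le\big(\sqrt m\,\sigma_F(x)+o(1)\big)\tau_n,\label{eq:up1}\\
\Big|\int(F_n-F)(x-h_nu)\kappa(u)\,du\Big|&\le\big(\|\kappa\|_1\sqrt{2m\alpha}\,\sigma_F(x)+o(1)\big)\tau_n.\label{eq:up2}
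\end{align}
\end{lemma}

\begin{proof}
Put $U_n=n(F_n-F)$ and $M_N(x)=\max_{n\le N}|U_n(x)|$. Split the indices into their $m$ residue classes and use H\"older's inequality. In each class, and for each sign, apply Lemma \ref{lem:shao} and then Doob's $L^2$ inequality. For centered $|\xi|\le1$ and $t>0$ we have $Ee^{t\xi}\le\exp\{(e^t-1-t)E\xi^2\}$. Hence
\begin{equation}\label{eq:mgf}
Ee^{tM_N(x)}\le8\exp\big\{\lceil N/m\rceil\,\sigma_F(x)^2(e^{mt}-1-mt)\big\},\qquad t>0.
\end{equation}
Fix $0<\varepsilon<1/4$ and $\beta>0$, and set
\[
v(x)=\sigma_F(x)^2+\varepsilon\in[\varepsilon,1/2],\qquad z(x)=\sqrt{2m\beta v(x)}+\varepsilon.
\]
Let $b=b(N)\ge0$ tend to zero, and put $\overline M_N(x)=\int_0^1M_N(x-bu)\,du$. Since $F$ is uniformly continuous, Jensen's inequality shows that \eqref{eq:mgf} holds for $\overline M_N(x)$, for large $N$, with $v(x)$ in place of $\sigma_F(x)^2$. Taking $t=z(x)\tau_N/(mv(x))$ gives, uniformly in $x$,
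\[
P\big(\overline M_N(x)>z(x)N\tau_N\big)\le N^{-z(x)^2/(2mv(x))+o(1)}\le N^{-\beta-\varepsilon^2/m+o(1)}.
\]
Let $N$ run through the numbers $\lceil(1+\varepsilon)^j\rceil$, and choose for each $N$ a deterministic grid of $N^{\beta+o(1)}$ points. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:grid}
\overline M_N(x)\le z(x)N\tau_N\quad\text{at every grid point, for all large }N.
\end{equation}
To each $n$ attach the least such $N\ge n$. Then $N\tau_N\le(1+\varepsilon)n\tau_n$ for large $n$.

For \eqref{eq:up1}, take $b=0$ and $\beta=1/2$, and use the quantiles of orders $i/\lceil\sqrt N\rceil$ as the grid. By monotonicity, $|U_n(x)|$ exceeds the larger of its values at the two neighbouring grid points by at most $\sqrt N$. (We count $\pm\infty$, where $U_n=0$, as grid points.) Thus $|U_n(x)|\le(z(x)+o(1))N\tau_N$ uniformly. Now let $\varepsilon\downarrow0$ along a sequence.

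For \eqref{eq:up2}, take $\beta>\alpha$ and $b=N^{-\beta}$. Use a grid of mesh $b/\log N$ in a compact interval outside which $\sqrt m\,\sigma_F\le\varepsilon/2$. The function $\overline U_n(x)=\int_0^1U_n(x-bu)\,du$ has Lipschitz constant at most $2\|U_n\|/b$, and $\|U_n\|=O(n\tau_n)$ by \eqref{eq:up1}. Using \eqref{eq:grid} inside the interval and \eqref{eq:up1} outside it, we obtain
\[
|\overline U_n(x)|\le(z(x)+o(1))N\tau_N\quad\text{uniformly on }\R.
\]
Since $b/h_n\to0$, continuity of translation in $L^1$ gives
\[
\Big|\int(U_n-\overline U_n)(x-h_nu)\kappa(u)\,du\Big|
\le\|U_n\|\sup_{0\le t\le b/h_n}\|\kappa-\kappa(\cdot-t)\|_1=o(n\tau_n).
\]
Finally, $z$ is bounded and uniformly continuous, so $\int z(x-h_nu)|\kappa(u)|\,du\to\|\kappa\|_1z(x)$ uniformly. Let $\varepsilon\downarrow0$ and $\beta\downarrow\alpha$ along sequences.
\end{proof}

\paragraph{Setting for the lower bounds.}
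Fix the following:
\begin{itemize}[nosep]
\item a continuous d.f.\ $F_0$ with $F_0(x_0)=p\in(0,1)$ and a density bounded away from zero near $x_0$;
\item a sequence $h_n$ satisfying (H2);
\item a smooth function $\psi$ with $\|\psi\|\le1$ and support in $(-r_0,r_0)$;
\item numbers $0<\sigma<\sqrt{p(1-p)}$ and $0<\theta<\sqrt{2\alpha}$.
\end{itemize}
Choose $a>\sigma/(1-p)$ and $q$ satisfying \eqref{eq:aq}. Put $n'=\lceil n/m\rceil$, $T=\log n$ and
\[
J_n=\Big[x_0+\frac1{\log n},\,x_0+\frac2{\log n}\Big],\qquad
d=\Big\lfloor\frac1{2r_0h_n\log n}\Big\rfloor=n^{\alpha+o(1)}.
\]
Place in $J_n$ disjoint open intervals of length $2r_0h_n$, with midpoints $x_{n,1},\dots,x_{n,d}$. Let $\varphi_{n,i}(x)=\psi((x-x_{n,i})/h_n)$. Call a d.f.\ $G$ \emph{admissible} if $G(x_0)=p$ and $G=F_0$ on $J_n$, and write
\[
G[y]=G+\frac\sigma{\sqrt{n'}}\sum_{i=1}^dy_i\varphi_{n,i}.
\]
For $y\in[-3T,3T]^d$, the added term has derivative $O(T/(h_n\sqrt n))=o(1)$. So, for large $n$, $G[y]$ is a d.f.\ and $1-G[y]=1-p-o(1)$ on $J_n$, uniformly in $y$ and in admissible $G$. Also $dT^2=o(n')$.

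For large $n$ and $z\in[-T,T]^d$, Theorem \ref{th:5} therefore shows that $EQ_{n'}(G[z+Y])$ is NA with marginal $G[z]$. Repeat each coordinate $m$ times in succession and keep the first $n$ terms. The resulting law, denoted by $P_{n,G,z}$, is $m$-NA with marginal $G[z]$.

\begin{lemma}\label{lem:signs}
(i) Under $P_{n,G,z}$, $\|F_n-G[z+Y]\|=O_P(n^{-1/2})$.

(ii) Let $\omega$ be uniform on $\{-1,1\}^d$. Given $\omega$, let the sample have law $P_{n,G,z}$ with $z=\theta\sqrt{\log n}\,\omega$. There is $\varepsilon_n\to0$ such that $P(\hat\omega=\omega)\le\varepsilon_n$ for every admissible $G$ and every, possibly randomized, function $\hat\omega$ of the sample.
\end{lemma}

\begin{proof}
(i) Condition on $Y$ and $S$, and apply the inequality of Dvoretzky et al.\ (1956) to each of the two i.i.d.\ groups. Repetition and truncation change the empirical d.f.\ by $O(1/n)$.

(ii) Put $Z=z+W$. Draw a second sample from $Q_{n'}(G[Z])$ if $Z\in[-3T,3T]^d$, and from a fixed law otherwise, and repeat its coordinates as before. It can be coupled to equal the true sample on the event $\{\max_i|W_i|\le T\}$, whose complement has probability at most $2de^{-T^2/2}\to0$.

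The second sample depends on $\omega$ only through $Z$. Given $Z$, the most probable value of $\omega$ is the sign vector of $Z$. With $\Phi$ the standard normal d.f., this guess is correct with probability
\[
\Phi\big(\theta\sqrt{\log n}\big)^d\le\exp\big\{-n^{\alpha-\theta^2/2+o(1)}\big\}\to0.\qedhere
\]
\end{proof}

The bumps in (ii) have height
\begin{equation}\label{eq:An}
A_n=\sigma\theta\sqrt{\frac{\log n}{n'}}\sim\sigma\theta\sqrt m\,\tau_n.
\end{equation}
The constant $\sigma\theta\sqrt m$ can be taken arbitrarily close to $\sqrt{2m\alpha p(1-p)}$.

\begin{lemma}\label{lem:single}
For each large $n$, let $\hat\omega_n$ be a measurable function of $X_1,\dots,X_n$ with values in $\{-1,1\}^d$. There are integers $n_1<n_2<\cdots$, with $n_1$ as large as desired and the $J_{n_j}$ disjoint, sign vectors $\omega^{(j)}$, and an $m$-NA sequence with marginal
\begin{equation}\label{eq:F}
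F=F_0+\sum_{j\ge1}A_{n_j}\sum_i\omega_i^{(j)}\varphi_{n_j,i},
\end{equation}
such that almost surely $\hat\omega_{n_j}\ne\omega^{(j)}$ for all large $j$.
\end{lemma}

\begin{proof}
Write $F_0(J)$ for the mass of an interval $J$, and put $n_0=0$. Choose the $n_j$ inductively, so large that
\[
n_j\ge n_{j-1}^3,\qquad \varepsilon_{n_j}\le2^{-j},\qquad n_{j-1}F_0(J_{n_j})\le2^{-j}.
\]
The $J_{n_j}$ are then disjoint, and \eqref{eq:F} is a continuous d.f.\ for every choice of signs. Let $G_j$ be $F$ without its $j$th group of bumps. It is admissible for $n=n_j$.

Take the $\omega^{(j)}$ independent and uniform, and put $z^{(j)}=\theta\sqrt{\log n_j}\,\omega^{(j)}$. Given all the signs, draw independent vectors $X^{(j)}$ with laws $P_{n_j,G_j,z^{(j)}}$, and set
\begin{equation}\label{eq:splice}
X_i=X_i^{(j)},\qquad n_{j-1}<i\le n_j.
\end{equation}
Given the signs, this sequence is $m$-NA with marginal $F$.

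Fix $j$ and condition on the $\omega^{(l)}$ with $l\ne j$. Changing $\omega^{(j)}$ alters the random d.f.s behind the earlier vectors only inside $J_{n_j}$, which has mass $F_0(J_{n_j})$ under each of them. Given its set $S$ and its noise $Y$, an earlier draw therefore changes in law by at most $F_0(J_{n_j})/(1-p)$ in total variation.

Consequently, outside an event of probability at most $2^{-j}/(1-p)$, we may replace $X_1,\dots,X_{n_{j-1}}$ by variables independent of $(\omega^{(j)},X^{(j)})$. After this replacement, $\hat\omega_{n_j}$ is a randomized function of $X^{(j)}$. Lemma \ref{lem:signs}(ii) gives
\[
P\big(\hat\omega_{n_j}=\omega^{(j)}\big)\le2^{-j}+\frac{2^{-j}}{1-p}.
\]
The Borel--Cantelli lemma and Fubini's theorem yield a fixed choice of signs with the stated property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
By Fubini's theorem, $\widehat F_n-E\widehat F_n$ and $h_n(\hat f_n-E\hat f_n)$ equal the integral in \eqref{eq:up2}, with $\kappa=k$ and $\kappa=k'$ respectively. Since $\sigma_F\le1/2$, Lemma \ref{lem:up} gives (i).

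For (ii), take $F_0=F$, let $x_0$ be the median, and use the law $P_{n,F,0}$. By Lemma \ref{lem:signs}(i), uniformly on $\R$,
\[
F_n-F=\frac\sigma{\sqrt{n'}}\sum_iY_i\varphi_{n,i}+O_P(n^{-1/2}).
\]
Moreover, $\max_i|Y_i|=(1+o_P(1))\sqrt{2\alpha\log n}$.

For the two kernel estimators, let the bump width $h_n$ be the bandwidth. Given $\varepsilon>0$, choose $\psi$ and $r_0$ so that
\[
\int\psi(-u)\kappa(u)\,du\ge\|\kappa\|_1-\varepsilon,\qquad \int_{|u|\ge r_0}|\kappa(u)|\,du\le\varepsilon.
\]
Evaluating at the midpoint $x_{n,i}$ for which $|Y_i|$ is largest gives
\[
Z_n\ge\sigma\sqrt{2m\alpha}\,(\|\kappa\|_1-2\varepsilon)-o_P(1).
\]
For $F_n$, take $\psi(0)=1$ and bump width $n^{-\alpha}$ with any $\alpha<1/2$. Then $Z_n\ge\sigma\sqrt{2m\alpha}-o_P(1)$.

In each case the constant can be made arbitrarily close to $c$. A diagonal choice therefore gives $m$-NA vectors with marginal $F$ and numbers $\delta_n\to0$ such that $P(Z_n<c-\delta_n)\le\delta_n$.

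Choose $n_j\ge n_{j-1}^2$ with $\sum_j\delta_{n_j}<\infty$, and join independent copies of the corresponding vectors as in \eqref{eq:splice}. This changes $F_{n_j}$ by at most $n_{j-1}/n_j=o(\tau_{n_j})$. By the Borel--Cantelli lemma, $\limsup Z_n\ge c$ a.s., and (i) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The upper bound in (i) is part of Theorem \ref{th:1}.

The kernel \eqref{eq:kn} is supported in $[-1,1]$ and has integral one. Its moments of orders $1,\dots,s$ vanish, and $\|k_n\|_1$ is bounded. By Taylor's formula, $\|E\widetilde F_n-F\|=O(n^{-1/2})$.

Apply \eqref{eq:up2} to the first term of \eqref{eq:kn}, with $\kappa=k_0$, bandwidth $n^{-1/(2s+2)}/\log n$ and $\alpha=1/(2s+2)$. The other terms have $L^1$ norm $O(1/\log n)$, so they contribute $o(\tau_n)$ by \eqref{eq:up1}. Hence, almost surely and uniformly in $x$,
\begin{equation}\label{eq:tildeF}
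|\widetilde F_n(x)-F(x)|\le\Big(\sqrt{\frac m{s+1}}\,\sigma_F(x)+o(1)\Big)\tau_n.
\end{equation}
This proves the upper bound in (ii).

For the lower bounds, take $p=1/2$ and $\psi(0)=1$. If $F$ has the form \eqref{eq:F} and $n=n_j$, then
\[
F(x_{n,i})=F_0(x_{n,i})+\omega_i^{(j)}A_n.
\]
Given estimators $\hat g_n$, define the $i$th sign of $\hat\omega_n$ by choosing whichever of the two values $F_0(x_{n,i})\pm A_n$ is nearer to $\hat g_n(x_{n,i})$. A wrong sign forces an error of at least $A_n$. Lemma \ref{lem:single} and \eqref{eq:An} thus give an $m$-NA sequence for which
\[
\limsup\operatorname{err}(\hat g_n)/\tau_n\ge\sigma\theta\sqrt m\quad\text{a.s.}
\]
The right side can be made arbitrarily close to $\sqrt{m\alpha/2}$. For (i), take $F_0$ uniform and $\alpha$ close to $1/2$.

For (ii), take $F_0\in\cF_s(L)$ affine with positive slope near $x_0$. To obtain such a d.f., start from a smooth compactly supported density that is a positive constant near its $p$-quantile, and dilate it. Dilate $\psi$ so that $\|\psi^{(s+1)}\|\le1$, and put
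\begin{equation}\label{eq:hn}
\alpha=\frac1{2s+2},\qquad h_n=(A_n/L)^{1/(s+1)}.
\end{equation}
Then $\sqrt{m\alpha/2}$ is the asserted constant, and it remains to check that $F\in\cF_s(L)$.

The bumps have disjoint supports, and for large $n_1$ they lie where $F_0^{(s+1)}=0$. The $(s+1)$th derivative of each is at most $A_nh_n^{-s-1}=L$ in absolute value. The derivatives of orders $0,\dots,s$ of the $j$th group are $O(h_{n_j})$, which is of smaller order than its distance $1/\log n_j$ from $x_0$. So $F-F_0$ is also $s+1$ times differentiable at $x_0$, with all these derivatives zero. Thus $F\in\cF_s(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Note that $C_sLb_n^s=\Gamma(p)\tau_n^{s/(s+1)}$. Apply \eqref{eq:nu} with $g=F$, and use \eqref{eq:tildeF} and the uniform continuity of $\sigma_F$. Almost surely and uniformly in $x$,
\begin{equation}\label{eq:tildef}
|\tilde f_{n,p}(x)-f(x)|\le\Gamma(p)\tau_n^{s/(s+1)}
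\Big\{\frac s{s+1}\,\frac{\sigma_F(x)}{\sqrt{p(1-p)}}+\frac1{s+1}+o(1)\Big\}.
\end{equation}
With $p=1/2$ this is the upper bound.

For the lower bound, repeat the proof of Theorem \ref{th:2}(ii), with $h_n$ from \eqref{eq:hn} and $\psi$ from Lemma \ref{lem:LK}. The two possible values of $f(x_{n,i})$ are $F_0'(x_0)\pm\psi'(0)A_n/h_n$, and $\hat\omega_n$ again chooses the nearer one. By Lemma \ref{lem:single}, almost surely the error at $n=n_j$ is eventually at least
\begin{equation}\label{eq:gap}
\psi'(0)A_n/h_n=\psi'(0)L^{1/(s+1)}A_n^{s/(s+1)}.
\end{equation}
By \eqref{eq:An}, the ratio of \eqref{eq:gap} to $\tau_n^{s/(s+1)}$ has a limit that can be made arbitrarily close to $\Gamma(F_0(x_0))=\Gamma(1/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
On $[z_1,z_2]$, $f$ is bounded and $1-F\ge1-p$. By \eqref{eq:tildeF}, almost surely and uniformly on this interval,
\[
|\tilde r_{n,p}-r|\le(1+o(1))\frac{|\tilde f_{n,p}-f|}{1-F}+O(\tau_n).
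\]
Both $1/(1-F)$ and $\sigma_F/(1-F)=\sqrt{F/(1-F)}$ increase with $F$. Substituting \eqref{eq:tildef} and using $F\le p$ gives the upper bound.

For the lower bound, take $F_0\in\cF_s(L)$ affine with positive slope near $z_2$, with $F_0(z_2)=p$. Take $x_0\in(z_1,z_2)$ close to $z_2$, and use the construction in the proof of Theorem \ref{th:3} at the level $p_0=F_0(x_0)$. For large $n_1$ all bumps lie in $(z_1,z_2)$, so $F(z_2)=p$.

For $n=n_j$, the value $r(x_{n,i})$ depends only on $\omega_i^{(j)}$. Its two possible values are
\[
\frac{F_0'(x_0)\pm\psi'(0)A_n/h_n}{1-F_0(x_{n,i})\mp\psi(0)A_n}.
\]
Half their distance is $(1+o(1))/(1-p_0)$ times \eqref{eq:gap}, uniformly in $i$. Lemma \ref{lem:single} therefore gives every constant below $\Gamma(p_0)/(1-p_0)$. Since $p_0$ can be arbitrarily close to $p$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:5}]
The mixture is exchangeable, and its marginal is $EG_Y=G$. Let $A,B$ partition $\{1,\dots,n\}$, and let $\phi,\chi$ be bounded nondecreasing functions of the coordinates in $A$ and in $B$. It suffices to show that $E\phi\chi\le E\phi\,E\chi$. By exchangeability, we may assume that $\phi$ and $\chi$ are symmetric.

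Put $\delta=a/\sqrt n$ and $\eta=1-(1-p)/q\in(0,1)$. For $w\in\R^d$, define $y(w)$ as in \eqref{eq:Y}, and let
\[
\mu_w=\gamma G_{y(w)}^++(1-\gamma)G^-.
\]
The law $G^-=G_y^-$ does not depend on $y$, and $\mu_w\ge\eta G^-$ as measures. Gradients are taken in $w$, and $|\cdot|$ is the Euclidean norm.

\medskip\noindent\emph{Step 1: three inequalities.}
For $0\le\ell\le|A|$, put
\[
u(\ell,w)=\int\phi\,d\big(\mu_w^{\otimes\ell}\otimes(G^-)^{\otimes(|A|-\ell)}\big),\qquad Du(\ell)=u(\ell)-u(\ell-1).
\]
Define $v$ from $\chi$ in the same way. Everything proved for $u$ holds also for $v$. These functions are polynomials in $y(w)$, so they are smooth and $8T$-periodic in each coordinate. The function $u(0,\cdot)$ is constant. We claim that
\begin{equation}\label{eq:cone}
\begin{gathered}
Du(\ell)\ge0,\qquad|\nabla u(\ell)|\le\delta\ell\,Du(\ell)\qquad(\ell\ge1),\\
Du(\ell)\ge\eta\,Du(\ell-1)\qquad(\ell\ge2).
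\end{gathered}
\end{equation}
First, every bounded nondecreasing $g:\R\to\R$ satisfies
\begin{equation}\label{eq:one}
\Big|\nabla\int g\,d\mu_w\Big|\le\delta\int g\,d(\mu_w-G^-).
\end{equation}
For the indicator of $(x,\infty)$ with $x\ge x_0$, this follows from \eqref{eq:size} and $|\lambda'|\le1$. For $x<x_0$, the left side is zero and the right side is nonnegative. Closed half-lines follow by taking limits, and general $g$ by integrating over level sets.

Now fix $w$, and let $g$ be $\phi$ with all coordinates but the first integrated against $\mu_w^{\otimes(\ell-1)}\otimes(G^-)^{\otimes(|A|-\ell)}$. Then $\int g\,d(\mu_w-G^-)=Du(\ell)$. By symmetry and the product rule, $\nabla u(\ell)$ is $\ell$ times the gradient in \eqref{eq:one}, with $g$ held fixed. This proves the first two claims.

For the third, integrate the first coordinate of $\phi$ against $\mu_w-G^-$. This leaves a nonnegative function of the other coordinates. Use $\mu_w\ge\eta G^-$ in the second coordinate.

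\medskip\noindent\emph{Step 2: deleting indices one at a time.}
Start from $S_n=\{1,\dots,n\}$, and obtain $S_{j-1}$ by deleting a uniformly chosen element of $S_j$. Then $S_R$ has the law of $S$. Put $\ell_j=|S_j\cap A|$ and $\ell_j'=j-\ell_j$. Set $u_R=u$ and, for $R<j\le n$ and $0\le\ell\le\min(|A|,j)$,
\begin{equation}\label{eq:rec}
u_j(\ell)=\frac\ell j\,u_{j-1}(\ell-1)+\frac{j-\ell}j\,u_{j-1}(\ell).
\end{equation}
Here and below, terms with coefficient zero are omitted. Define $v_j$ likewise. Then $u_j(\ell_j,w)=E[u(\ell_R,w)\mid S_j]$. Subtracting gives
\[
j\,Du_j(\ell)=(\ell-1)Du_{j-1}(\ell-1)+(j-\ell)Du_{j-1}(\ell).
\]
By induction, every $u_j$ satisfies \eqref{eq:cone}. Indeed, nonnegativity is clear, and
\begin{align*}
|\nabla u_j(\ell)|&\le\frac{\delta\ell}j\big\{(\ell-1)Du_{j-1}(\ell-1)+(j-\ell)Du_{j-1}(\ell)\big\}=\delta\ell\,Du_j(\ell),\\
j\,Du_j(\ell)&\ge\eta\big\{(\ell-2)Du_{j-1}(\ell-2)+(j-\ell+1)Du_{j-1}(\ell-1)\big\}=\eta j\,Du_j(\ell-1).
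\end{align*}

\medskip\noindent\emph{Step 3: two gradient bounds.}
Let $\Pi_tg(w)=Eg(w+\sqrt t\,W)$ be the heat semigroup. It preserves \eqref{eq:cone}. We claim that
\begin{equation}\label{eq:harnack}
|\nabla\Pi_tDu_j(\ell)|\le\Lambda(t)\,\Pi_tDu_j(\ell),\qquad
\Lambda(t)=\min\Big\{\frac{2a\sqrt n}\eta,\ \frac{8T\sqrt d}t\Big\}.
\end{equation}
The first bound follows from \eqref{eq:cone}, because
\[
|\nabla Du_j(\ell)|\le\delta\ell\,Du_j(\ell)+\delta(\ell-1)Du_j(\ell-1)\le\frac{2\delta n}\eta\,Du_j(\ell).
\]
For the second, let $t>0$ and $g=Du_j(\ell)$, which we may assume is not identically zero. We use the standard semiconvexity of the heat flow: $\log\Pi_tg(w)+|w|^2/(2t)$ is convex, since it is the logarithm of a Laplace transform. So, along a line in the $i$th coordinate direction, $\partial_i\log\Pi_tg$ has derivative at least $-1/t$. By periodicity, it has a zero within distance $8T$ on each side of every point. Hence $|\partial_i\log\Pi_tg|\le8T/t$, which proves \eqref{eq:harnack}.

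\medskip\noindent\emph{Step 4: one deletion pays for a short time interval.}
Let $(W(t))$ be a standard Brownian motion in $\R^d$, independent of the deletions. For $R\le j\le n$ and $0\le t\le1$, put
\[
I(j,t)=E\big[\Pi_tu_j(\ell_j)\;\Pi_tv_j(\ell_j')\big].
\]
Here and in the rest of this step, functions of $w$ are evaluated at $W(1-t)$. Then
\[
I(R,0)=E\phi\chi,\qquad I(n,1)=E\phi\,E\chi.
\]
Fix $j>R$. On the event $\ell_j\ell_j'>0$, put $U_t=\Pi_tDu_{j-1}(\ell_j)$ and $V_t=\Pi_tDv_{j-1}(\ell_j')$. Elsewhere put $U_t=V_t=0$. Let
\[
H(t)=E[\ell_j\ell_j'U_tV_t]\ge0.
\]
Given $S_j$, the next index is deleted from $A$ with probability $\ell_j/j$, and from $B$ otherwise. So, given $S_j$ and $W(1-t)$, the two factors in $I(j-1,t)$ have covariance $-\ell_j\ell_j'U_tV_t/j^2$. By \eqref{eq:rec}, their means are the two factors in $I(j,t)$. Thus
\begin{equation}\label{eq:gain}
I(j,t)=I(j-1,t)+H(t)/j^2.
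\end{equation}
For smooth periodic $g_1,g_2$, the heat equation gives
\begin{equation}\label{eq:heat}
\frac d{dt}E[\Pi_tg_1\,\Pi_tg_2]=-E[\nabla\Pi_tg_1\cdot\nabla\Pi_tg_2].
\end{equation}
If $\ell_j\ell_j'=0$, one factor in $I(j,t)$ does not depend on $w$. Otherwise, write \eqref{eq:rec} as $u_j(\ell)=u_{j-1}(\ell)-(\ell/j)Du_{j-1}(\ell)$. Then \eqref{eq:cone} and \eqref{eq:harnack} give
\[
|\nabla\Pi_tu_j(\ell_j)|\le\ell_j\Big(\delta+\frac{\Lambda(t)}j\Big)U_t,\qquad
|\nabla\Pi_tv_j(\ell_j')|\le\ell_j'\Big(\delta+\frac{\Lambda(t)}j\Big)V_t.
\]
Applying \eqref{eq:heat} to $I(j,\cdot)$ and to $H$, we obtain
\[
\partial_tI(j,t)\ge-\Big(\delta+\frac{\Lambda(t)}j\Big)^2H(t),\qquad H'(t)\le\Lambda(t)^2H(t).
\]
Since $\Lambda$ is nonincreasing, Gronwall's inequality and \eqref{eq:gain} yield, for $0\le\Delta\le1-t$,
\begin{equation}\label{eq:step}
I(j-1,t)\le I(j,t+\Delta)\quad\text{whenever}\quad
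\Delta\,\big(j\delta+\Lambda(t)\big)^2e^{\Lambda(t)^2\Delta}\le1.
\end{equation}

\medskip\noindent\emph{Step 5: the time intervals cover $[0,1]$.}
By \eqref{eq:aq}, we can fix $q'\in(q,1)$ and $a'>a$ with $a'^2<1/q'-1$. Put $R'=\lceil q'n\rceil$ and
\[
\Delta_j=\frac{\eta^2}{18a^2n}\quad(R<j\le R'),\qquad
\Delta_j=\frac n{(a'j)^2}\quad(R'<j\le n).
\]
Let $t_R=0$ and $t_j=\min\{1,t_{j-1}+\Delta_j\}$. We check the condition in \eqref{eq:step} for $t=t_{j-1}$ and $\Delta=t_j-t_{j-1}\le\Delta_j$. Since $n\ge1/c_0$, we may assume that $n$ is large.

For $j\le R'$, the first bound in \eqref{eq:harnack} gives $j\delta+\Lambda\le3a\sqrt n/\eta$. The quantity in \eqref{eq:step} is then at most $\frac12e^{2/9}<1$.

For $j>R'$, either $t_{j-1}=1$, so that $\Delta=0$, or
\[
t_{j-1}\ge t_*:=\frac{\eta^2(q'-q)}{36a^2}.
\]
In the latter case, the second bound in \eqref{eq:harnack} gives $\Lambda\le\zeta\sqrt n$, where $\zeta=8\sqrt{c_0}/t_*$. Since $n/j\le1/q$, the quantity in \eqref{eq:step} is at most
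\[
\Big(\frac{a+\zeta/q}{a'}\Big)^2\exp\Big\{\frac{\zeta^2}{(a'q)^2}\Big\}.
\]
This is less than one when $c_0$ is small enough.

Finally, $\sum_{j>R'}\Delta_j\to(1/q'-1)/a'^2>1$, so $t_n=1$ for large $n$. Therefore
\[
E\phi\chi=I(R,t_R)\le I(R+1,t_{R+1})\le\dots\le I(n,t_n)=E\phi\,E\chi.\qedhere
\]
\end{proof}

\end{document}
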